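# UNIFORM CONVERGENCE AND CORESETS FROM log n + O(1) RANDOM BITS, FOR VC CLASSES AND BEYOND

Claude

*Autonomous unpublished manuscript*

## Abstract

A small independent sample from a data set of size $n$ approximates all the queries of a learnable class at once, and it does so without looking at the class. The price is about $\log_2 n$ random bits per sampled point. For a single query, correlated samplers based on expanders pay this price only once. For a class of queries, generic samplers do not: a randomly chosen list of samples of fixed size needs $d\log_2 n-O(1)$ bits to serve all classes of VC dimension $d$.

We show that the price can nevertheless be paid only once. We construct an explicit sampler of $m$ points that uses $\log_2 n+O(1)$ random bits and ignores the query class. On every class of $[0,1]$-valued queries, its expected uniform error is at most the usual bound for independent sampling, plus a remainder. The remainder can be made arbitrarily small, with an $O(1)$ term independent of $n$, when the distribution-free Rademacher complexity at size $k$ is $O((\log k)^{-\alpha})$ for some $\alpha>3$. For $\alpha=1$, we prove that no such sampler exists. For classes of pseudo-dimension $d$ and error $\varepsilon$, we obtain $O(d/\varepsilon^2)$ points from $\log_2 n+O(d\log(2d)\log(2d/\varepsilon))$ bits, using a non-explicit table that does not depend on $n$. For large $d$ and $n$ and small $\varepsilon$, the additive term is optimal up to a factor $O(\log^2 d)$.

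The main new ingredient is a correlated sampler, built from a Reed–Muller code, to which the swapping argument of Vapnik and Chervonenkis applies exactly.

# Chapter 1. Introduction to oblivious sampling

## 1.1 Motivations

Let $\mathcal X$ be a data set of size $n$, and let $\mathcal F$ be a set of nonnegative queries with costs $L(f)=\sum_{x\in\mathcal X}f(x)>0$. An $\varepsilon$-coreset is a weighted sample that reproduces every cost up to relative error $\varepsilon$.

The standard construction is due to Langberg and Schulman 2010. It starts from a positive bound $s(x)\ge\sup_f f(x)/L(f)$ on the sensitivities, and sets

$$S:=\sum_x s(x),\qquad \mu:=\frac sS,\qquad \mathcal G_s:=\Big\{\frac{f}{s\,L(f)}\;\Big|\; f\in\mathcal F\Big\}\subseteq[0,1]^{\mathcal X}.$$

Every $g\in\mathcal G_s$ has mean $\mu(g)=1/S$. Let $\mathcal S\in\mathcal X^m$ have empirical measure $\mu_{\mathcal S}$, and give each sampled $x$ the weight $S/(m\,s(x))$. Then $\mathcal S$ is an $\varepsilon$-coreset exactly when

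$$\sup_{g\in\mathcal G_s}|\mu_{\mathcal S}(g)-\mu(g)|\le\varepsilon/S.\tag{1.1}$$

Building a coreset is thus a problem of uniform convergence. Independent sampling from $\mu$ solves it with a size $m$ that does not depend on $n$, and with no further access to the queries.

In a report on determinantal coresets, Simon-Onfroy asks how much of this survives without independence. The report proposes an "infinite union bound", conditional on its Conjecture 1. According to it, any sampler that is accurate for each fixed query is accurate for a whole class of finite pseudo-dimension, at a cost that does not depend on $n$. The report also locates the obstacle: exchanging points between two correlated samples changes their law.

Such a bound would have a strong consequence. There are samplers that are accurate for each fixed query and use only $\log_2n+O(1)$ random bits. An entire coreset would therefore cost hardly more randomness than one data point. We will see that the bound is false in this generality, but that its consequence is true, and true well beyond finite pseudo-dimension.

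## 1.2 Samplers and Rademacher complexity

We write $\Omega_a:=\{0,1\}^a$. The letter $C$ denotes absolute constants, and $\log$ is the natural logarithm. A *class* is a nonempty set $\mathcal H\subseteq[0,1]^{\mathcal X}$, and $\|\nu-\mu\|_{\mathcal H}:=\sup_{h\in\mathcal H}|\nu(h)-\mu(h)|$. The pseudo-dimension $\operatorname{pdim}\mathcal H$ is the VC dimension of the sets $\{(x,t)\mid h(x)\ge t\}$.

**Definition 1** (Sampler). A sampler of size $m$ using $\ell$ random bits is a map $\xi\mapsto\mathcal S_\xi$ from $\Omega_\ell$ to $\mathcal X^m$, applied to a uniform seed $\xi$.

All our samplers are *oblivious*: they are fixed before the class is chosen. In other words, a sampler is a list of $2^\ell$ samples, and we want most of the list to be accurate for each class.

**Definition 2** (Rademacher complexity). With $\epsilon_1,\dots,\epsilon_k$ independent uniform signs, the distribution-free Rademacher complexity of $\mathcal H$ is

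$$R_k(\mathcal H):=\max_{x_1,\dots,x_k\in\mathcal X}\ \mathbb E\sup_{h\in\mathcal H}\Big|\frac1k\sum_{i=1}^k\epsilon_ih(x_i)\Big|.$$

**Example 1** (Finite pseudo-dimension). If $\operatorname{pdim}\mathcal H\le d$ with $d\ge1$, then $R_k(\mathcal H)\le C\sqrt{d/k}$, by chaining and the packing bound of Haussler 1995.

**Example 2** (Infinite pseudo-dimension). The clustering losses $x\mapsto\frac14\min_{j\le c}\|x-y_j\|^2$ on the unit ball of a Hilbert space have $R_k\le Cc/\sqrt k$ (Biau, Devroye, and Lugosi 2008). More generally, suppose that the fat-shattering dimension at scale $\gamma$ is at most $\exp(O(\gamma^{-\theta}))$. Then $R_k=O((\log k)^{-1/\theta})$, by the entropy bound of Mendelson and Vershynin 2003.

We use four standard facts.

- **(F1) Symmetrisation.** If $\mathcal S$ consists of $m$ independent draws from any $\nu$, then $\mathbb E\|\mu_{\mathcal S}-\nu\|_{\mathcal H}\le2R_m(\mathcal H)$.
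- **(F2) Sauer's lemma.** Let $\operatorname{pdim}\mathcal H\le d$. Restricting $\mathcal H$ to $N$ points and rounding down to multiples of $\gamma$ leaves at most $(N/\gamma+1)^d$ functions. The rounding changes $\nu(h)-\nu'(h)$ by at most $\gamma$, for any probability measures $\nu,\nu'$.
- **(F3) Massart's lemma.** A set of $Z$ vectors in $[0,1]^k$ has Rademacher average at most $\sqrt{2\log(2Z)/k}$.
- **(F4) Quantile map.** For every probability measure $\mu$ on $\mathcal X$ and every $a$, the quantile function of $\mu$ gives a map $\varphi:\Omega_a\to\mathcal X$ such that $|\mathbb E_{x\in\Omega_a}h(\varphi(x))-\mu(h)|\le n2^{-a}$ for all $h\in[0,1]^{\mathcal X}$.

## 1.3 State-of-the-art results

**One query.** Expander walks (Gillman 1998) and the samplers of Goldreich and Wigderson 1997 reach any fixed accuracy and confidence with $\log_2n+O(1)$ bits. The leading term is optimal: for uniform $\mu$ and expected error at most $1/2$, the samples must cover half of the data, so that $2^\ell m\ge n/2$.

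**A class of queries.** A class of sets of VC dimension $d$ may have on the order of $n^d$ members. Combining a randomness-efficient sampler (Zuckerman 1997) with a union bound costs on the order of $d\log n$ bits, and makes $m$ grow with $n$. Limited independence has also been used to build $\varepsilon$-approximations (Goodrich and Ramos 1997), but $k$-wise independent uniform points cost at least $k\log_2n$ bits. Deterministic constructions (Matoušek 1995) need no randomness, but they inspect the class.

**Correlated samples.** VC classes obey a uniform law of large numbers under every stationary ergodic process, with no rate (Adams and Nobel 2010; see also van Handel 2013). For determinantal coresets, Bardenet, Ghosh, Simon-Onfroy, and Tran 2024 and Tran, Gupta, Bardenet, and Ghosh 2026 pass to all queries by assuming a finite-dimensional span or a Lipschitz parametrisation.

**Vector-valued expanders.** The closest results come from Banach space geometry. Lafforgue 2009 constructs graphs of bounded degree that are expanders with respect to every space of nontrivial type. Mendel and Naor 2014 give a zig-zag construction for super-reflexive spaces. Both use the geometry of the whole space. In our problem, the vectors $(h(x))_{h\in\mathcal H}$ lie in $\ell^\infty(\mathcal H)$, and only these $n$ vectors are constrained.

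We know of no earlier oblivious sampler for all classes of VC dimension $d$ that uses $o(d\log n)$ bits.

## 1.4 Two samplers that fail

If distinct members of a family of sets share fewer than $d$ points, the family has VC dimension at most $d$. Indeed, shattering $d+1$ points requires two members that share $d$ of them. So a sampler whose samples overlap little is defeated by the class of its own samples.

**Example 3** (Lines). Let $\mu$ be uniform on $\mathcal X=\mathbb F_q^2$, and let $\mathcal S=(y+tz)_{t\in\mathbb F_q}$ with $y,z$ independent and uniform. This classical sampler is pairwise independent. Each query therefore deviates by more than $\varepsilon$ with probability at most $\mathcal R(\varepsilon):=1/(4q\varepsilon^2)$. The class of lines has VC dimension $2$, and some line always deviates by $1-1/q$.

Theorem 9 of Simon-Onfroy's report would bound the probability of a uniform deviation above $\varepsilon$ by $8(8e/\varepsilon)^4\,\mathcal R(\varepsilon/8)$, which tends to $0$ with $1/q$. Hence that statement, and the conjecture from which it is derived, fail for general samplers. The example says nothing against their use for determinantal samplers.

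**Example 4** (Random lists). Fix $m$ and $d$, and form a list of $o(n^d)$ samples, each made of $m$ independent uniform points. Two given samples share $d$ points with probability at most $(m^2/n)^d$. So, with probability tending to one, all but a vanishing fraction of the samples share fewer than $d$ points with every other sample. These samples form a class of VC dimension at most $d$, on which each of them has error at least $1-m/n$.

A random list thus needs $d\log_2n-O(1)$ bits. A short list has to be built with many large overlaps.

## 1.5 Overview of the results

Our main result is theorem 3. It gives one explicit sampler, using $\log_2n+O(1)$ bits, with an error bound valid for every class. The bound can be made arbitrarily small, uniformly in $n$, over classes with $R_k=O((\log k)^{-\alpha})$ and $\alpha>3$. This includes examples 1 and 2, the latter for $\theta<1/3$. Theorem 4 shows that the same is impossible for $\alpha=1$.

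Chapter 2 sets up the tools. Chapter 3 treats finite pseudo-dimension first, where a simpler construction gives a nearly optimal additive term (theorems 1 and 2) and a coreset guarantee (corollary 1).

# Chapter 2. Reversible samplers

## 2.1 Some intuition

A seed selects a sample, and an index selects a point in that sample. Together they hold more randomness than the point does. If we keep the surplus, it is independent of the point, so it can serve as the seed for further coordinates of the same point. This recycling shortens the surplus and lengthens the index. Subsampling the indices does the opposite. We will alternate the two operations until both lengths are bounded.

The bookkeeping comes from the theory of extractors. Our reversible samplers are the permutation conductors of Capalbo, Reingold, Vadhan, and Wigderson 2002, with a different notion of error. The operations are those behind Nisan 1992, Nisan and Zuckerman 1996, and the zig-zag product of Reingold, Vadhan, and Wigderson 2002, which Mendel and Naor 2014 analyse for vector-valued functions.

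## 2.2 Definition

**Definition 3** (Reversible sampler). A reversible sampler is a bijection

$$\Gamma:\Omega_\ell\times\Omega_b\to\Omega_a\times\Omega_w,\qquad(\text{seed},\text{index})\mapsto(\text{point},\text{waste}).$$

We call $a$, $b$ and $w$ its point, index and waste lengths. Its seed length is $\ell=a+w-b$. Write $\Gamma_1(\xi,i)$ for the point. The error of $\Gamma$ on a class $\mathcal H$ is

$$e(\Gamma):=\max_{\varphi:\Omega_a\to\mathcal X}\ \mathbb E_\xi\sup_{h\in\mathcal H}\big|\mathbb E_i\,h(\varphi(\Gamma_1(\xi,i)))-\mathbb E_x\,h(\varphi(x))\big|,$$

where $\xi$, $i$ and $x$ are uniform.

The class is implicit in the notation, and none of the constructions depends on it. The identity $\mathrm{Id}_a$ has $\ell=w=0$, $b=a$ and error $0$. We can *pad* a reversible sampler with extra seed bits that are copied to the waste. This does not change its error.

## 2.3 Two operations

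**Lemma 1.** *Let $\Gamma$ and $\Gamma'$ have lengths $(a,b,w)$ and $(a',b',w')$.*

1. *(Subsampling.) If $a'=b$, there is a reversible sampler $\Gamma\circ\Gamma'$ with lengths $(a,\ b',\ w+w')$.*
2. *(Recycling.) There is a reversible sampler $\Gamma\otimes\Gamma'$ with lengths $(a+a',\ b+b',\ \max\{w',\,w+b'-a'\})$.*

*In both cases the error is at most $e(\Gamma)+e(\Gamma')$, for every class.*

*Proof.* Given $\varphi$, put $F(x):=(h(\varphi(x)))_{h\in\mathcal H}$, and let $\|\cdot\|$ be the supremum norm.

1. On seed $(\xi,\xi')$ and index $j$, compute $(i,c')=\Gamma'(\xi',j)$, then $(x,c)=\Gamma(\xi,i)$. Return the point $x$ and the waste $(c,c')$. This is a bijection.

For fixed $\xi$, the map $i\mapsto\varphi(\Gamma_1(\xi,i))$ is one of those in the definition of $e(\Gamma')$. So replacing $\Gamma'_1(\xi',j)$ by a uniform $i$ costs at most $e(\Gamma')$. What remains is at most $e(\Gamma)$.

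2. Pad $\Gamma'$ until its waste length is $\max\{w',w+b'-a'\}$. Its seed length $\ell'$ is then at least $w$. On seed $(\xi,\zeta)\in\Omega_\ell\times\Omega_{\ell'-w}$ and index $(i,j)$, compute

$$(x,c)=\Gamma(\xi,i),\qquad(x',c')=\Gamma'((c,\zeta),j).$$

Return the point $(x,x')$ and the waste $c'$. This is again a bijection.

Let $\bar F(x):=\mathbb E_yF(x,y)$, with $y$ uniform in $\Omega_{a'}$. By Jensen's inequality,

$$\mathbb E_{\xi,\zeta}\big\|\mathbb E_{i,j}F(x,x')-\mathbb E_i\bar F(x)\big\|\le\mathbb E_{\xi,\zeta,i}\big\|\mathbb E_jF(x,x')-\bar F(x)\big\|.$$

Since $\Gamma$ is a bijection, the seed $(c,\zeta)$ is uniform and independent of $x$. Conditioning on $x$ and using the map $\varphi(x,\cdot)$ bounds the right-hand side by $e(\Gamma')$. Finally, using the maps $\varphi(\cdot,y)$,

$$\mathbb E_\xi\big\|\mathbb E_i\bar F(x)-\mathbb EF\big\|\le\mathbb E_y\mathbb E_\xi\big\|\mathbb E_iF(x,y)-\mathbb EF(\cdot,y)\big\|\le e(\Gamma).\qquad\square$$

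## 2.4 Removing the dependence on the data size

**Definition 4** (Blocks). A family of blocks at scale $\Lambda$ consists of one reversible sampler for each point length $a\le4\Lambda$, with index and waste lengths at most $\Lambda/4$. Its error is the largest error of its members.

Blocks only gain a constant factor. If their errors are summable over dyadic scales, this is enough.

**Lemma 2.** *Let $\Lambda_0$ be a positive integer and $\Lambda_i:=2^i\Lambda_0$. Suppose that for each $i\ge0$ we have blocks at scale $\Lambda_i$, with error $\gamma_i$. Then for every $a$ there is a reversible sampler with point length $a$, index and waste lengths at most $\Lambda_0$, and error at most $3\sum_{i\ge0}\gamma_i$. It uses at most three blocks at each scale, and only scales $\Lambda_i\le\Lambda_0+a/4$.*

*Proof.* Write $B_{i,c}$ for the block of point length $c$ at scale $\Lambda_i$. Let $I$ be the largest integer with $4(\Lambda_I-\Lambda_0)\le a$. Then $a':=a-4(\Lambda_I-\Lambda_0)$ is less than $4\Lambda_I$. Set $\Gamma^{(I)}:=B_{I,a'}$, and for $i=I,\dots,1$ set

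$$\Gamma^{(i-1)}:=\big(\Gamma^{(i)}\circ B_{i,b_i}\big)\otimes B_{i,2\Lambda_i},$$

where $b_i$ is the index length of $\Gamma^{(i)}$.

We claim that $\Gamma^{(i)}$ has index and waste lengths at most $\Lambda_i$. This holds for $i=I$. If it holds for $i$, then by lemma 1 the index length of $\Gamma^{(i-1)}$ is at most $\Lambda_i/4+\Lambda_i/4=\Lambda_{i-1}$. Its waste length is at most

$$\max\big\{\tfrac14\Lambda_i,\ \tfrac54\Lambda_i+\tfrac14\Lambda_i-2\Lambda_i\big\}\le\Lambda_{i-1}.$$

The sampler $\Gamma^{(0)}$ has point length $a'+\sum_{i=1}^I2\Lambda_i=a$. Its error is at most $\gamma_I+2\sum_{i=1}^I\gamma_i$. $\square$

In particular, the seed length is at most $a+\Lambda_0$. It remains to build blocks.

# Chapter 3. Classes of finite pseudo-dimension

In this chapter, we apply a union bound on small domains only, where it is cheap. Lemmas 1 and 2 then carry the result to a domain of any size.

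## 3.1 A first result

**Theorem 1.** *Let $d\ge1$, $\varepsilon\in(0,1]$ and $W:=d\log(2d)\log(2d/\varepsilon)$. Let $\mu$ be any probability measure on $n$ points.*

1. *There is an explicit sampler, of size a power of two $M\le(2d/\varepsilon)^C$, that uses at most $\log_2n+CW$ bits and satisfies $\mathbb E\|\mu_{\mathcal S}-\mu\|_{\mathcal H}\le\varepsilon$ whenever $\operatorname{pdim}\mathcal H\le d$.*
2. *For every $m$, there is a sampler of size $m$ that uses at most $\log_2n+CW$ bits and satisfies, whenever $\operatorname{pdim}\mathcal H\le d$,*
$$\mathbb E\|\mu_{\mathcal S}-\mu\|_{\mathcal H}\le2R_m(\mathcal H)+4\varepsilon\le C\sqrt{d/m}+4\varepsilon.$$
*It uses a non-explicit table that depends only on $d$, $\varepsilon$ and $m$.*

*Proof.* **Small domains.** Fix an integer $\beta\ge1$ and a length $c\le2\beta$. View $\Omega_\beta$ as a subset of the field with $2^{2\beta}$ elements. We define a reversible sampler $Q_c$ whose seed is a polynomial $P$ of degree less than $16d$ over this field, and whose index is $i\in\Omega_\beta$. The point is the first $c$ bits of $P(i)$. The waste consists of the other bits of $P(i)$, the nonconstant coefficients of $P$, and $i$. Its length is at most $33d\beta$.

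The $2^\beta$ points are $16d$-wise independent. Hence the deviation $Y$ of a fixed $[0,1]$-valued query has the same moment of order $16d$ as under independence. Symmetrisation and Khintchine's inequality give $\|Y\|_{16d}\le(8d\,2^{-\beta})^{1/2}$. By (F2) with $\gamma=2^{-\beta}$, there are at most $2^{4d\beta}$ rounded queries. Therefore

$$e(Q_c)\le2^{-\beta}+\big(2^{4d\beta}\big)^{1/(16d)}\big(8d\,2^{-\beta}\big)^{1/2}\le4\sqrt d\,2^{-\beta/4}.$$

**Blocks.** Set $N_a:=\mathrm{Id}_a$ for $a\le\beta$. For $a>\beta$, set

$$N_a:=\big(N_{\lfloor a/2\rfloor}\otimes N_{\lceil a/2\rceil}\big)\circ Q_c,$$

where $c\le2\beta$ is the index length of the product. The index length of $N_a$ is $\min\{a,\beta\}$. Suppose that $a\le2^g\beta$. By lemma 1 and induction on $g$, the waste length of $N_a$ is at most $33d\beta g$, and its error is at most $(2^g-1)\,4\sqrt d\,2^{-\beta/4}$.

At scale $\Lambda$, take

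$$\beta=\beta(\Lambda):=4\big\lceil\log_2(32d\Lambda^2/\varepsilon)\big\rceil,\qquad g:=\big\lceil\log_2(4\Lambda/\beta)\big\rceil.$$

The inequalities $\beta\le\Lambda/4$ and $33d\beta g\le\Lambda/4$ hold as soon as $\Lambda/\beta\ge Cd\log(2d)$. This is the case for all $\Lambda\ge\Lambda_0:=\lceil C'W\rceil$, with $C'$ a large absolute constant. For these scales, the $N_a$ with $a\le4\Lambda$ are blocks. Since $2^g\le8\Lambda$, their error is at most $\varepsilon/\Lambda$.

**Part 1.** Apply lemma 2 with $a=\lceil\log_2(2n/\varepsilon)\rceil$, and subsample the result once more with a block at scale $\Lambda_0$. The index length is now at most $\beta(\Lambda_0)\le C\log(2d/\varepsilon)$. The waste length is at most $2\Lambda_0$, and the error is at most $7\varepsilon/\Lambda_0\le\varepsilon/2$.

Draw a seed, list the points over all indices, and map them to $\mathcal X$ by (F4). This adds at most $\varepsilon/2$ to the error and uses at most $a+2\Lambda_0$ bits. Repeating the list if necessary, we may take $M=2^{\beta(\Lambda_0)}$.

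**Part 2.** Put $Z:=(M/\varepsilon+1)^d$. There are at most $(2/\varepsilon)^{MZ}$ nonempty families $\mathcal G$ of at most $Z$ functions from $\{1,\dots,M\}$ to $\varepsilon\mathbb Z\cap[0,1]$. For a tuple $\mathbf t\in\{1,\dots,M\}^m$, let $E(\mathcal G,\mathbf t)\in[0,1]$ be its uniform error on $\mathcal G$, relative to the uniform measure.

Let $T$ be the least power of two above $MZ\log(2/\varepsilon)/\varepsilon^2$, and draw a table of $T$ independent uniform tuples. For a given $\mathcal G$, the average of $E(\mathcal G,\cdot)$ over the table exceeds its expectation by $\varepsilon$ with probability at most $e^{-2T\varepsilon^2}$, by Hoeffding's inequality. By a union bound, there is a table for which this happens for no $\mathcal G$. Fix it.

The sampler takes the output $(y_1,\dots,y_M)$ of part 1 and keeps the positions given by a uniform row of the table. This costs $\log_2T\le Cd\log(2d/\varepsilon)$ more bits. Given the $y_t$, the rounded restrictions of $\mathcal H$ form one of the families $\mathcal G$, by (F2). Passing to $\mathcal G$, then to independent positions, then back to $\mathcal H$ costs at most $3\varepsilon$. We conclude with (F1) and part 1. $\square$

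## 3.2 Consequence for coresets

**Corollary 1.** *In the setting of section 1.1, assume $\operatorname{pdim}\mathcal G_s\le d$ with $d\ge1$, and let $\varepsilon,\delta\in(0,1)$. For every*

$$m\ge\frac{CS}{\varepsilon^2}\Big(d\log(2S)+\log\frac2\delta\Big),$$

*there is an explicit sampler of size $m$ that returns an $\varepsilon$-coreset with probability at least $1-\delta$. It depends on $\mathcal F$ only through $s$ and $d$, and its number of random bits is at most*

$$\log_2n+C\big(m+d\log(2d)\big)\log\frac{2dS}{\varepsilon\delta}.$$

*Proof.* Let $\nu$ be the empirical measure given by part 1 of theorem 1 at accuracy $\varepsilon\delta/(4S)$. By Markov's inequality, $\|\nu-\mu\|_{\mathcal G_s}\le\varepsilon/(2S)$ with probability at least $1-\delta/2$. Draw $m$ points independently from $\nu$, using $\log_2M$ bits for each.

We use the following theorem of Li, Long, and Srinivasan 2001. Let $\alpha\in(0,1)$ and $\tau\in(0,1/2]$, and let a class have pseudo-dimension at most $d$. If $m\ge C(d\log(1/\tau)+\log(2/\delta))/(\alpha^2\tau)$, then with probability at least $1-\delta/2$, every $g$ in the class satisfies

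$$|\mu_{\mathcal S}(g)-\nu(g)|\le\alpha\big(\mu_{\mathcal S}(g)+\nu(g)+\tau\big).$$

Take $\alpha=\varepsilon/8$ and $\tau=1/(2S)$. On both events we have $\nu(g)\le3/(2S)$, and so

$$|\mu_{\mathcal S}(g)-\nu(g)|\le\frac{\alpha}{1-\alpha}\big(2\nu(g)+\tau\big)\le\frac{\varepsilon}{2S}.$$

This gives eq. (1.1). $\square$

The size is the usual one for independent sensitivity sampling, but $\log_2n$ is paid once instead of $m$ times.

## 3.3 A lower bound on the additive term

**Theorem 2.** *Let $\mu$ be uniform on $n$ points, $d\ge1$, $0<\varepsilon\le1/8$ and $m\le\varepsilon n$. Suppose that a sampler of size $m$ using $\ell$ bits satisfies $\mathbb E\|\mu_{\mathcal S}-\mu\|_{\mathcal H}\le\varepsilon$ for every class of sets of VC dimension at most $d$. Then*

$$\ell\ge\log_2n+(d-1)\log_2\frac1{5\varepsilon}-2\log_2m-4.$$

*Proof.* Put $\Delta:=2^\ell m/(\varepsilon n)$ and $p:=5\varepsilon$. It suffices to prove that $m\Delta p^d>1/2$, since this reads $2^\ell>np^{1-d}/(10m^2)$. Suppose the contrary.

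Let $B$ be the set of points that lie in $\mathcal S_\xi$ for more than $\Delta$ seeds $\xi$. Then $\mu(B)\le\varepsilon$. The hypothesis, applied to the class $\{B\}$, gives $\mathbb E\mu_{\mathcal S}(B)\le2\varepsilon\le1/4$.

For each seed, form $A_\xi$ by keeping each distinct point of $\mathcal S_\xi\setminus B$ with probability $p$, all choices being independent. Call $\xi$ *bad* if $A_\xi$ contains a set $T$ of size $d+1$ such that, for every $x\in T$, some seed $\xi_x$ has $A_{\xi_x}\cap T=T\setminus\{x\}$. The sets $A_\xi$ of the other seeds form a class of VC dimension at most $d$.

In a bad configuration, the seeds $\xi$ and $\xi_x$ are all distinct. There are at most $m^{d+1}$ choices for $T$, and at most $\Delta$ choices for each $\xi_x$. Hence

$$\mathbb P[\xi\text{ is bad}]\le m^{d+1}p^{d+1}(\Delta p^d)^{d+1}\le(p/2)^{d+1}\le p/4.$$

Consequently, for some choice of the sets $A_\xi$, the average over $\xi$ of $\mu_{\mathcal S_\xi}(A_\xi)\,\mathbb 1\{\xi\text{ is not bad}\}$ is at least $3p/4-p/4=p/2$. Since $\mu(A_\xi)\le m/n\le\varepsilon$, the expected error on our class is at least $p/2-\varepsilon>\varepsilon$. This is a contradiction. $\square$

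Take $m$ of order $d/\varepsilon^2$, with $d$ and $1/\varepsilon$ above an absolute constant and $n\ge m/\varepsilon$. The best additive term then lies between a constant times $d\log(1/\varepsilon)$ and a constant times $d\log(2d)\log(2d/\varepsilon)$.

# Chapter 4. One sampler for all classes

The blocks of chapter 3 rely on Sauer's lemma, which makes high accuracy cheap. For a general class, accuracy $R_k$ comes from $k$ independent points. Recycling their seed takes on the order of $k$ steps, and the accumulated bound $kR_k$ is useless. We need a way to obtain accuracy $R_k$ in far fewer steps.

## 4.1 Main result

**Theorem 3** (Universal sampler). *Let $\eta\in(0,1]$ and $\kappa:=\lceil50/\eta\rceil$. Let $m,J\ge1$ be integers and $K:=2^J$. For every probability measure $\mu$ on $n$ points, there is a sampler of size $m$ that uses at most*

$$\log_2n+(m+2)K^\kappa$$

*random bits and satisfies, for every class $\mathcal H\subseteq[0,1]^{\mathcal X}$,*

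$$\mathbb E\|\mu_{\mathcal S}-\mu\|_{\mathcal H}\le2R_m(\mathcal H)+\frac1K+\frac C\eta\sum_{j\ge J}j^{2+\eta}R_{2^j}(\mathcal H).\tag{4.1}$$

*It runs in time polynomial in $\log n$, $m$ and $K^\kappa$, plus $m$ evaluations of the quantile function of $\mu$.*

We give the proof in section 4.3. The first term of eq. (4.1) is the bound (F1) for independent sampling. The other two terms are controlled by $K$, as in the following two cases.

**Logarithmic decay.** Consider all classes with $R_k\le A(\log2k)^{-\alpha}$, where $\alpha>3$. For $\eta<\alpha-3$, the series converges. So any error $\varepsilon>0$ is reached with a sample size and an additive term that depend only on $A$, $\alpha$ and $\varepsilon$. Equivalently, a single list of $O(n)$ samples of bounded size serves all these classes.

**Polynomial decay.** Take $\eta=1$ and $K$ of order $m^2$. The sampler then depends only on $\mu$ and $m$, and uses $\log_2n+(2m)^{O(1)}$ bits. On every class with $R_k\le Ak^{-\theta}$, where $0<\theta\le1/2$, its error is at most $(2+o(1))Am^{-\theta}$ as $m\to\infty$, uniformly in $n$. Likewise, its error is at most $C\sqrt{d/m}$ on classes of pseudo-dimension $d$, for all $d\ge1$ at once.

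## 4.2 A correlated sampler that can be swapped

The classical argument draws $k$ pairs of points and lets random bits decide which member of each pair belongs to the sample. The other member is a ghost point. The points need not be independent for this to work. It is enough that the pairs are independent of the bits, and that each ghost point is uniform given the seed.

We build pairs with these two properties, in which the seed confines each selected point to a small affine subspace. The seed is about as long as a single point.

**Proposition 1** (Swapping). *Let $k=2^j$ with $j\ge1$. Let $r,t\ge2$ be integers with $t^r\ge2k$, and let $q>rt$ be a power of $3$. Let $u\ge1$ be an integer and $N:=uq^r$. There is a reversible sampler $G$ with*

$$a=2N,\qquad b\le2N-N/q,\qquad w\le3N,$$

*such that $e(G)\le2R_k(\mathcal H)$ for every class $\mathcal H$. It is computable in time polynomial in $N$.*

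*Proof.* **The code.** Let $U:=\mathbb F_q^r$, and fix $I\subseteq\mathbb F_q$ of size $t$. Choose $2k$ distinct points $p_{i,0},p_{i,1}$ in $I^r$, for $1\le i\le k$. For each $\sigma\in\{0,1\}^k$, interpolation on the grid $I^r$ gives a polynomial $P_\sigma$ of total degree at most $r(t-1)\le q-2$ with

$$P_\sigma(p_{i,\sigma_i})=0,\qquad P_\sigma(p_{i,1-\sigma_i})=1\qquad(1\le i\le k).$$

The sum of $\lambda^c$ over $\lambda\in\mathbb F_q^*$ is $-1$ for $c=0$, and $0$ for $1\le c\le q-2$. Hence, for all $p,\tau\in U$,

$$\sum_{\lambda\in\mathbb F_q^*}P_\sigma(p+\lambda\tau)=-P_\sigma(p).\tag{4.2}$$

**Two families of operators.** The group $\mathbb F_4^*$ has order $3$, and $\mathbb F_q$ has characteristic $3$. So there is a homomorphism $\chi:(\mathbb F_q,+)\to\mathbb F_4^*$ with $\chi(1)\ne1$. Let $\omega$ generate $\mathbb F_q^*$.

Let $V$ be the space of maps $z:U\to\mathbb F_4^u$. It has dimension $N$ over $\mathbb F_4$, and we identify it with $\Omega_{2N}$. Define linear operators on $V$ by

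$$(M_\sigma z)(\alpha):=\chi(P_\sigma(\alpha))\,z(\alpha),\qquad(T_pz)(\alpha):=\begin{cases}z(p+\omega(\alpha-p))&\text{if }\alpha\ne p,\\0&\text{if }\alpha=p.\end{cases}$$

Note that $T_p$ does not depend on $\sigma$. With $N':=u(q^r-1)/(q-1)$, we claim that

$$\dim\ker(T_p-M_\sigma)=\begin{cases}N'&\text{if }P_\sigma(p)=0,\\0&\text{if }P_\sigma(p)=1.\end{cases}\tag{4.3}$$

Indeed, $z$ lies in the kernel if and only if $z(p)=0$ and

$$z(p+\omega(\alpha-p))=\chi(P_\sigma(\alpha))\,z(\alpha)\qquad\text{for all }\alpha\ne p.$$

The cycles of the permutation $\alpha\mapsto p+\omega(\alpha-p)$ of $U\setminus\{p\}$ are the $(q^r-1)/(q-1)$ punctured lines through $p$. On such a cycle, one value of $z$ determines all the others. By eq. (4.2), going once around the cycle multiplies this value by $\chi(-P_\sigma(p))$. The value is therefore free if $P_\sigma(p)=0$, and must vanish if $P_\sigma(p)=1$. This proves eq. (4.3).

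**The sampler.** Let $V_{\sigma,i}$ be the image of $T_{p_{i,\sigma_i}}-M_\sigma$. It has dimension $N-N'$. Fix a linear isomorphism $\iota_{\sigma,i}:\mathbb F_4^{N-N'}\to V_{\sigma,i}$. The sampler $G$ has

- seed $(\sigma,v)\in\{0,1\}^k\times V$,
- index $(i,\zeta)\in\{1,\dots,k\}\times\mathbb F_4^{N-N'}$,
- point $v+\iota_{\sigma,i}(\zeta)$,
- waste $(\sigma,i,\zeta)$.

This is a bijection, computable by interpolation and linear algebra. We have $N'\ge N/q\ge q^{r/2}\ge\sqrt{2k}\ge j$. Therefore $b=j+2(N-N')\le2N-N/q$, and $w=k+b\le3N$.

**The swap.** Let $\sigma$, $y$ and $z$ be independent and uniform, with $y,z\in V$. Define

$$x_{i,c}:=y+T_{p_{i,c}}z\quad(c=0,1),\qquad v:=y+M_\sigma z.$$

The array $(x_{i,c})$ is independent of $\sigma$. The triple $(\sigma,v,z)$ is uniform. So $(\sigma,v)$ is a uniform seed, and $z$ remains uniform given this seed. Moreover,

$$x_{i,c}=v+(T_{p_{i,c}}-M_\sigma)z.$$

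Given the seed, $x_{i,\sigma_i}$ is thus uniform on $v+V_{\sigma,i}$. By eq. (4.3), $x_{i,1-\sigma_i}$ is uniform on all of $V$.

Fix $\varphi:V\to\mathcal X$ and write $\tilde h:=h\circ\varphi$. For the seed $(\sigma,v)$, the deviation of $h$ in definition 3 is exactly

$$\mathbb E\Big[\frac1k\sum_{i=1}^k\big(\tilde h(x_{i,\sigma_i})-\tilde h(x_{i,1-\sigma_i})\big)\ \Big|\ \sigma,v\Big].$$

By Jensen's inequality, the expected supremum of its absolute value is at most

$$\mathbb E\sup_{h\in\mathcal H}\Big|\frac1k\sum_{i=1}^k(-1)^{\sigma_i}\big(\tilde h(x_{i,0})-\tilde h(x_{i,1})\big)\Big|.$$

Now condition on the array. The signs are independent and uniform, so this quantity is at most $2R_k(\mathcal H)$. $\square$

**Origin of the ingredients.** Equation (4.2) is the local decoding of Reed–Muller codes along lines, which goes back to Beaver and Feigenbaum 1990. Using all lines at once, through a sum over roots of unity, is inspired by Cook and Mertz 2024. The wish for two strings that are strongly correlated or independent according to an arbitrary predicate is that of amortised conditional disclosure of secrets (Applebaum and Arkis 2018). Briët, Naor, and Regev 2012 used locally decodable codes to force cubes inside normed spaces. We have not seen these ideas used for symmetrisation or for sampling.

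## 4.3 Proof of theorem 3

**Lemma 3.** *Let $k,r,t,q$ be as in proposition 1. At every scale $\Lambda\ge768\,q^{r+1}$, there are blocks with error at most $2^{15}q^2R_k(\mathcal H)$ for every class $\mathcal H$. They are computable in time polynomial in $\Lambda$.*

*Proof.* Take $u:=\lfloor\Lambda/(768\,q^{r+1})\rfloor$ in proposition 1, so that

$$\frac{\Lambda}{1536\,q}\le N\le\frac{\Lambda}{768\,q}.$$

First consider a point length $c\le64N$. Start from $\mathrm{Id}_c$. While the current index length $b$ exceeds $2N$, subsample with $\mathrm{Id}_{b-2N}\otimes G$. By lemma 1, each step lowers the index length by at least $N/q$. It adds at most $3N$ to the waste length and at most $2R_k$ to the error. There are at most $64q$ steps. We obtain a sampler with index length at most $\min\{c,2N\}$, waste length at most $192qN\le\Lambda/4$, and error at most $128qR_k$.

Now let $a\le4\Lambda$. Split $a$ into lengths of at most $64N$. The number of pieces can be taken to be at most

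$$\Big\lceil\frac{\Lambda}{16N}\Big\rceil\le\frac{\Lambda}{8N}\le192\,q.$$

Join the corresponding samplers with $\otimes$. The index length is at most $2N\cdot\Lambda/(8N)=\Lambda/4$. No piece has an index longer than its point, so the waste length stays at most $\Lambda/4$. The error is at most $192q\cdot128qR_k\le2^{15}q^2R_k$. $\square$

*Proof of theorem 3.* For $j\ge1$, take

$$k:=2^j,\qquad t:=\big\lceil(j+1)^{\eta/2}\big\rceil,\qquad r:=\Big\lceil\frac{j+1}{\log_2t}\Big\rceil,$$

and let $q$ be the least power of $3$ above $rt$. Then $t\ge2$, $2\le r\le j+1$ and $t^r\ge2k$. Also

$$q\le3rt\le6(j+1)^{1+\eta/2},$$

so that $\log_2q\le5\log_2(j+1)$. It follows that

$$(r+1)\log_2q\le\Big(2+\frac{2(j+1)}{\eta\log_2(j+1)}\Big)\cdot5\log_2(j+1)\le\frac{40j}{\eta},$$

and hence $768\,q^{r+1}\le2^{\kappa j}$.

Set $\Lambda_0:=K^\kappa=2^{\kappa J}$. At a scale $\Lambda=2^i\ge\Lambda_0$, apply lemma 3 with $j=\lfloor i/\kappa\rfloor$. The blocks have error at most $Cj^{2+\eta}R_{2^j}(\mathcal H)$. Each $j\ge J$ is used at exactly $\kappa$ scales.

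Apply lemma 2 with $a:=\lceil\log_2(nK)\rceil$. We obtain a reversible sampler $\Gamma$ with index and waste lengths at most $K^\kappa$, and with

$$e(\Gamma)\le C\kappa\sum_{j\ge J}j^{2+\eta}R_{2^j}(\mathcal H).$$

Let $\varphi$ be the map of (F4). For a seed $\xi$, let $\nu_\xi$ be the law of $\varphi(\Gamma_1(\xi,i))$ under a uniform index $i$. Then

$$\mathbb E_\xi\|\nu_\xi-\mu\|_{\mathcal H}\le e(\Gamma)+1/K.$$

The final sampler draws one seed $\xi$ and $m$ independent indices. Given $\xi$, its points are independent with law $\nu_\xi$. So (F1) yields eq. (4.1). The number of random bits is at most

$$a+K^\kappa+mK^\kappa\le\log_2n+(m+2)K^\kappa.$$

Only scales up to $K^\kappa+a/4$ occur, which gives the running time. $\square$

## 4.4 A rate of decay is necessary

Independent sampling only needs $R_k\to0$. One may ask whether the series in eq. (4.1) is an artefact of the proof. Apart from the weights $j^{2+\eta}$, it is not.

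**Theorem 4.** *Let $\rho:\mathbb N\to(0,\infty)$ be nonincreasing, with $\sum_j\rho(2^j)=\infty$. Fix $m\ge1$ and $c\ge0$. Let $n$ be large enough in terms of $\rho$, $m$ and $c$, and let $\mu$ be uniform on $n$ points. For every sampler of size $m$ using at most $\log_2n+c$ bits, there is a class $\mathcal H$ such that*

$$R_k(\mathcal H)\le\rho(k)+Ck^{-1/4}\quad\text{for all }k\ge1,$$

*and $\|\mu_{\mathcal S_\xi}-\mu\|_{\mathcal H}\ge1/2$ for every seed $\xi$.*

The choice $\rho(k)=1/\log(2k)$ gives the case $\alpha=1$ announced in section 1.5.

*Proof.* Put $\Delta:=4m2^c$. Let $B$ be the set of points that lie in $\mathcal S_\xi$ for more than $\Delta$ seeds, so that $\mu(B)\le1/4$. Form a bipartite graph by joining each seed $\xi$ to the points of $\mathcal S_\xi\setminus B$. Its degrees are at most $\Delta$, so a ball of radius $t\ge1$ has at most $\Delta^{2t}$ vertices. Let $D$ be the graph distance, which may be infinite.

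**The class.** Choose $j_0\ge0$ with $2^{j_0}\ge\log\Delta$. By monotonicity, $\sum_j\rho(16^j)=\infty$. We can therefore choose finitely many weights $c_j\in[0,\rho(16^j)]$, with $j\ge j_0$, whose sum is $1$. They do not depend on $n$. Let $\mathcal H$ consist of the functions

$$h_\xi(x):=\mathbb 1_B(x)+\sum_jc_j\,\mathbb 1\{D(\xi,x)\le2^j\}.$$

The points of $B$ are isolated in the graph, so $h_\xi$ takes values in $[0,1]$. It equals $1$ on $\mathcal S_\xi$, whereas $\mu(h_\xi)\le1/2$ for large $n$. This proves the claim on the error.

Fix $x_1,\dots,x_k$. We bound the Rademacher averages of the terms of $h_\xi$ separately. The term $\mathbb 1_B$ contributes at most $k^{-1/2}$.

**Small radii.** Let $j\ge j_0$ with $16^j\le k$. At most $k\Delta^{2^{j+1}}$ seeds are within distance $2^j$ of some $x_i$, and

$$2^{j+1}\log\Delta\le2\cdot4^j\le2\sqrt k.$$

By (F3), the functions $\mathbb 1\{D(\xi,\cdot)\le2^j\}$ have Rademacher average at most $Ck^{-1/4}$. Since the weights sum to $1$, these radii contribute at most $Ck^{-1/4}$ in total.

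**Large radii.** Let $\psi(t):=\sum_{j:\,16^j>k}c_j\,\mathbb 1\{t\le2^j\}$. This function is nonincreasing. An interval $[t,2t)$ contains at most one power of two, so $\psi(t)-\psi(2t)\le\rho(k)$.

Given $\xi$, let $x^*$ be a point nearest to $\xi$ among $x_1,\dots,x_k$. Put

$$t_i:=\max\{D(\xi,x^*),\ D(x^*,x_i)\}.$$

The triangle inequality gives $D(\xi,x_i)\le2t_i$ and $t_i\le2D(\xi,x_i)$. So $\psi(D(\xi,x_i))$ differs from $\psi(t_i)$ by at most $\rho(k)$.

The vector $(\psi(t_i))_{i\le k}$ is a combination of indicators of balls centred at $x^*$, with nonnegative coefficients of sum at most $1$. Balls centred at one of the $x_i$ have at most $k^2$ traces on $x_1,\dots,x_k$. By (F3), the large radii contribute at most $\rho(k)+\sqrt{2\log(2k^2)/k}$.

Adding the three contributions proves the theorem. $\square$

# Chapter 5. Conclusion and perspectives

Accuracy for each fixed query does not imply accuracy for a class, so an infinite union bound cannot hold for arbitrary correlated samplers. Its consequence for randomness does hold. When the Rademacher complexity decays like $(\log k)^{-\alpha}$ with $\alpha>3$, uniform convergence can be obtained obliviously from the randomness of one data point, plus a number of bits that does not depend on the data size. The swapping argument, which fails for most correlated samplers, can be built into the sampler by design.

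Our results reduce the randomness and keep the sample size of independent sampling. They do not reduce that size. The polynomial $K^\kappa$ in theorem 3 is also large, so the interest of that theorem is theoretical at present.

We leave three questions open. First, theorems 3 and 4 do not settle the exponents $1<\alpha\le3$. The weights in eq. (4.1) come from the number $q-1$ of terms in eq. (4.2). A version of proposition 1 that shortens the index by a constant fraction, at lengths polynomial in $k$, would remove them. The condition $\sum_j\rho(2^j)<\infty$ would then be necessary and sufficient.

Second, for pseudo-dimension $d$, theorems 1 and 2 differ by logarithmic factors in $d$. We do not know whether $\log_2n+O(d\log(1/\varepsilon))$ bits suffice.

Third, determinantal samplers use the geometry of the data to obtain smaller coresets for regular queries. It would be interesting to know whether their guarantees can also be reached with $\log_2n+O(1)$ bits.

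# Bibliography

Tran H.-S., Gupta P., Bardenet R., and Ghosh S. (2026). *State-of-art minibatches via novel DPP kernels: discretization, wavelets, and rough objectives*. arXiv:2605.13127.

Bardenet R., Ghosh S., Simon-Onfroy H., and Tran H.-S. (2024). *Small coresets via negative dependence: DPPs, linear statistics, and concentration*. arXiv:2411.00611.

Cook J. and Mertz I. (2024). "Tree evaluation is in space $O(\log n\cdot\log\log n)$". In: *STOC*.

Simon-Onfroy H. (n.d.). *Improving sample complexity of coresets with determinantal point processes*. Master MVA internship report, supervised by R. Bardenet and S. Ghosh.

Applebaum B. and Arkis B. (2018). "On the power of amortization in secret sharing: $d$-uniform secret sharing and CDS with constant information rate". In: *TCC*.

Mendel M. and Naor A. (2014). "Nonlinear spectral calculus and super-expanders". In: *Publications mathématiques de l'IHÉS* 119.

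van Handel R. (2013). "The universal Glivenko–Cantelli property". In: *Probability Theory and Related Fields* 155.

Briët J., Naor A., and Regev O. (2012). "Locally decodable codes and the failure of cotype for projective tensor products". In: *Electronic Research Announcements in Mathematical Sciences* 19.

Adams T. M. and Nobel A. B. (2010). "Uniform convergence of Vapnik–Chervonenkis classes under ergodic sampling". In: *Annals of Probability* 38.

Langberg M. and Schulman L. (2010). "Universal $\varepsilon$-approximators for integrals". In: *SODA*.

Lafforgue V. (2009). "Propriété (T) renforcée banachique et transformation de Fourier rapide". In: *Journal of Topology and Analysis* 1.

Biau G., Devroye L., and Lugosi G. (2008). "On the performance of clustering in Hilbert spaces". In: *IEEE Transactions on Information Theory* 54.

Mendelson S. and Vershynin R. (2003). "Entropy and the combinatorial dimension". In: *Inventiones Mathematicae* 152.

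Capalbo M., Reingold O., Vadhan S., and Wigderson A. (2002). "Randomness conductors and constant-degree lossless expanders". In: *STOC*.

Reingold O., Vadhan S., and Wigderson A. (2002). "Entropy waves, the zig-zag graph product, and new constant-degree expanders". In: *Annals of Mathematics* 155.

Li Y., Long P. M., and Srinivasan A. (2001). "Improved bounds on the sample complexity of learning". In: *Journal of Computer and System Sciences* 62.

Gillman D. (1998). "A Chernoff bound for random walks on expander graphs". In: *SIAM Journal on Computing* 27.

Goldreich O. and Wigderson A. (1997). "Tiny families of functions with random properties: a quality-size trade-off for hashing". In: *Random Structures & Algorithms* 11.

Goodrich M. T. and Ramos E. A. (1997). "Bounded-independence derandomization of geometric partitioning with applications to parallel fixed-dimensional linear programming". In: *Discrete & Computational Geometry* 18.

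Zuckerman D. (1997). "Randomness-optimal oblivious sampling". In: *Random Structures & Algorithms* 11.

Nisan N. and Zuckerman D. (1996). "Randomness is linear in space". In: *Journal of Computer and System Sciences* 52.

Haussler D. (1995). "Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension". In: *Journal of Combinatorial Theory, Series A* 69.

Matoušek J. (1995). "Approximations and optimal geometric divide-and-conquer". In: *Journal of Computer and System Sciences* 50.

Nisan N. (1992). "Pseudorandom generators for space-bounded computation". In: *Combinatorica* 12.

Beaver D. and Feigenbaum J. (1990). "Hiding instances in multioracle queries". In: *STACS*.
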